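# The Price of Pruning: A Sharp Ceiling for Dynamic Variance Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic variance alignment (VAS-D) selects $N$ of $n$ image embeddings by repeatedly discarding those least aligned with the covariance of the samples that remain. We ask how much alignment this feedback creates on a pool with no structure, and whether a larger pool keeps helping. For isotropic embeddings in $\mathbb R^d$ with $n=O(d^2)$, we determine the limiting objective value for every removal schedule. Measure the gain over a random subset in units of $\sqrt2N^{3/2}/d$. As $N/n\to0$, the optimal gain diverges, but the gain of finely scheduled VAS-D converges to **exactly 4**. No rule that prunes samples by their score histories does better. The constant comes from a Brownian motion killed at a square-root boundary, which also gives the limiting score distribution in closed form. We further show that losing an $\varepsilon$ fraction of the pool changes a $\Theta(\varepsilon^{2^{-\tau}})$ fraction of the selection after $\tau$ rounds.

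## 1 Introduction

The variance alignment score of Wang et al. (2024a) rates an embedding $x$ by $x^\top\Sigma x$, where $\Sigma$ is the covariance of a reference dataset. When no reference is available, they let the selected set $S$ serve as its own reference and seek to maximize
$$\operatorname{Tr}\Big[\big(\textstyle\sum_{i\in S}x_ix_i^\top\big)^2\Big]\qquad\text{over }|S|=N.\tag{1}$$
Their algorithm, VAS-D, starts from the whole pool. In each of $\tau$ rounds it recomputes the scores and drops the lowest. They find that this beats scoring once, use $\tau=168$, and suggest that the updates filter out noisy features.

A self-referential score can also fit noise. To isolate that effect we run VAS-D on isotropic embeddings, where any alignment it finds is produced by selection. The natural guess is that the gain grows like $\sqrt{\log(n/N)}$, as it does when one keeps the top of a Gaussian sample.

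This guess is false. Discarding a sample also discards its contribution to the scores of the survivors, so the benefit of early rounds decays as fast as later rounds replace it. We prove the following.

- **A sharp ceiling.** As $N/n\to0$, every score-based pruning rule has gain at most $4+o(1)$, and VAS-D attains this (Theorems 5.2 and 5.3). A simple rule that adds samples has unbounded gain (Proposition 5.5).
- **The schedule matters.** About $\log^2(n/N)$ rounds of geometric removal reach the ceiling. With the equal decrements of the original algorithm, the gain vanishes if $\tau\ll n/N$ (Corollary 5.4).
- **Each round costs reproducibility.** Wang et al. note that web pools lose samples as URLs expire. Each round of VAS-D takes the square root of the resulting discrepancy (Theorem 5.6).

## 2 Related Works

**Self-referential selection.** VAS-D reappears as NormSim$_2$-D in Wang et al. (2024b). The theory in both papers treats the reference covariance as given and does not analyze the removal process.

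**Peeling and dense submatrices.** VAS-D is a batched form of minimum-degree peeling, whose worst-case ratios were studied by Asahiro et al. (2000) and Charikar (2000). Feige and Ron (2010) use peeling to find large planted cliques. For Gaussian matrices without a planted signal, Gamarnik and Li (2018) show that alternating search and incremental greedy selection come within constant factors of the optimum. Our forward rule and its factor $4/3$ are adapted from them. We know of no earlier determination of the value that peeling reaches on dense noise.

**State evolution.** Our passage to the limit uses the tree-moment and polynomial approximation method of Bayati, Lelarge and Montanari (2015) and Wang, Zhong and Fan (2024). See Gorini et al. (2026) for the role of cactus graphs, and Nguyen, Lu and Sen (2026) for message passing with quadratic features. For us this is a tool, and we prove the version we need.

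**Killed Brownian motion.** First passage over square-root boundaries is classical (Breiman, 1967; Shepp, 1967). Our comparison of tails under alternating cuts and heat flow follows the barrier method of De Masi et al. (2019). What is new is that pruning reduces to such a problem, with survival probability $1/v$ at time $v$, and the ceiling that follows.

## 3 Problem Setup

**Pool.** Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\mathbb R^d$. Put
$$p=\frac{(d-1)(d+2)}2,\qquad \phi_i=\sqrt{\tfrac d{d-1}}\,\big(x_ix_i^\top-I/d\big).$$
The $\phi_i$ are centered unit vectors with covariance $I/p$ in the $p$-dimensional space of traceless symmetric matrices. Let $K_{ij}=\sqrt{p/n}\,\langle\phi_i,\phi_j\rangle$ for $i\ne j$, and $K_{ii}=0$. On $S$, the score $\sum_{j\in S}\langle x_i,x_j\rangle^2$ is an increasing affine function of $(K1_S)_i$.

**Gain.** For $|S|=N$, objective (1) equals
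$$N+\frac{N(N-1)}d+\frac{d-1}{d\sqrt p}\,N^{3/2}\,G(S),\qquad G(S):=\frac{\sqrt n}{N^{3/2}}\,1_S^\top K1_S .$$
We call $G(S)$ the *gain*. A random subset has expected gain zero.

**Limits.** A *schedule* is a sequence $1=a_0>a_1>\dots>a_\tau=\alpha>0$. Its *mesh* is $\delta=\max_t(1-a_{t+1}/a_t)$. We fix the schedule and let $n,d\to\infty$ with $n/p\to\gamma\in[0,\infty)$. All other limits are taken afterwards.

We write $\Phi$ for the standard normal distribution function and $\|\cdot\|$ for the $L^2$ norm of a random variable. For $\xi\sim N(0,1)$, let
$$J(a)=\mathbb E\big[\xi\,1\{\Phi(\xi)>1-a\}\big].$$
This is the largest value of $\mathbb E[\xi1_A]$ with $\Pr(A)=a$. It satisfies $J(a)\le a\sqrt{2\log(1/a)}$, with asymptotic equality as $a\to0$.

## 4 Data Filtering Strategies

To allow randomization, each sample carries an independent label $\ell_i\sim N(0,1)$.

**Pruning rules.** Start from $S_0=[n]$. In round $t=0,\dots,\tau-1$, compute $y^t=K1_{S_t}$. Let $S_{t+1}$ consist of the $\lfloor a_{t+1}n\rfloor$ members of $S_t$ with the largest priority $\pi_t(\ell_i,y_i^0,\dots,y_i^t)$. Here $\pi_t$ is any fixed continuous function whose level sets are Lebesgue-null. This includes averaged scores, momentum and added noise.

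**VAS-D** is the pruning rule with priority $y^t_i$. Wang et al. use the *arithmetic* schedule $a_t=1-(1-\alpha)t/\tau$. The *geometric* schedule is $a_t=\alpha^{t/\tau}$.

**Forward selection.** Split the pool into blocks $\{i:(j-1)/k<\Phi(\ell_i)\le j/k\}$, $j=1,\dots,k$. Let $S_1$ hold the $\lfloor\alpha n/k\rfloor$ smallest labels. Form $S_{j+1}$, of size $\lfloor(j+1)\alpha n/k\rfloor$, by adding to $S_j$ the members of block $j+1$ with the largest $(K1_{S_j})_i$.

## 5 Theoretical Analysis

### 5.1 Theoretical Setup

Put $v_t=1/a_t$. Let $X_t$ be the position at time $v_t$ of a standard Brownian motion, and let $\ell\sim N(0,1)$ be independent of it. Write $U=\sqrt\alpha X_\tau$. Full proofs of the statements below are in Appendix A.

**Lemma 5.1 (Pruning as killed Brownian motion).** *For each pruning rule there are indicators $1=\sigma_0\ge\dots\ge\sigma_\tau$, with $\mathbb E\sigma_t=a_t$ and $\sigma_{t+1}$ a function of $(\ell,X_0,\dots,X_t)$, such that in probability*
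$$G(S_\tau)\to G_\infty=2\,\mathbb E[U\mid\sigma_\tau=1]+\sqrt\gamma\,\alpha^{-3/2}\|V_\tau\|^2.\tag2$$
*Here $V_t$ is the orthogonal projection of $\sigma_t$ onto $\operatorname{span}(X_0,\dots,X_{t-1})$, and $\|V_t\|\le J(a_t)$. For VAS-D,*
$$\sigma_{t+1}=\sigma_t\,1\{a_tX_t+\sqrt\gamma V_t>c_t\},\tag3$$
*with $c_t$ determined by $\mathbb E\sigma_{t+1}=a_{t+1}$.*

For example, a single round has gain $2J(\alpha)/\sqrt\alpha+\sqrt\gamma J(\alpha)^2/\alpha^{3/2}$, which tends to zero with $\alpha$.

### 5.2 Guarantees

**Theorem 5.2 (Ceiling).** *For every pruning rule, every schedule and every $\gamma$,*
$$G_\infty\le4+\sqrt\gamma\,\frac{J(\alpha)^2}{\alpha^{3/2}}\le 4+2\sqrt{\gamma\alpha}\,\log\frac1\alpha .$$

The term $\sqrt\gamma J(\alpha)^2/\alpha^{3/2}$ is exactly the gain from scoring once against an unrelated isotropic dataset (Appendix A.5). So all the rounds of self-reference together add at most 4 to what an uninformative reference achieves.

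**Theorem 5.3 (Main).** *Let $r=\delta+\sqrt\alpha+\tau\sqrt{\gamma\alpha}\log(2\tau/\alpha)$. VAS-D has the following properties.*

1. *There are absolute constants $c,C>0$ such that $|G_\infty-4|\le Cr\sqrt{\log(1/r)}$ whenever $r\le c$.*
2. *As $r\to0$, the limiting empirical law of $(K1_{S_\tau})_i/\sqrt\alpha$ over $i\in S_\tau$ converges weakly to the law with density*
$$(s-1)(s-3)\,e^{-(s-1)(s-3)/2},\qquad s\ge3 .$$
3. *If $\gamma=0$, then for every schedule VAS-D maximizes $G_\infty$ among pruning rules, and inserting further rounds cannot decrease its gain.*

*Proof sketch.* The function
$$H_v(x)=\sqrt e\;x\,v^{-3/2}e^{-x^2/(2v)}$$
solves the heat equation. Its maximum, at $x=\sqrt v$, is $1/v$, which is also the surviving mass at time $v$. Hence it describes a self-similar state of the pruning process, with normalized tail
$$\psi(u)=\sup_{w\ge u}H_1(w)=\begin{cases}1,&u\le1,\\ u\,e^{(1-u^2)/2},&u\ge1.\end{cases}$$
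This law has mean 2, and (2) doubles it. A maximum principle keeps every pruning rule below this state. An average of translates of $H$ bounds VAS-D from below. ∎

**Corollary 5.4 (Schedules).** *Fix $\gamma$ and let $\alpha\to0$. With the geometric schedule and $\tau=\lceil\log^2(1/\alpha)\rceil$, VAS-D has $G_\infty\to4$. With the arithmetic schedule and $\tau\alpha\to0$, every pruning rule has $\limsup G_\infty\le0$.*

The ceiling is a property of pruning, not of the objective.

**Proposition 5.5.** *The gain of forward selection converges in probability to a limit of at least $\frac43(1-1/k)^{3/2}J(\alpha)/\alpha$.*

Since $J(\alpha)/\alpha\sim\sqrt{2\log(1/\alpha)}$, pruning obtains only an $O(1/\sqrt{\log(1/\alpha)})$ fraction of the optimal gain.

Finally, delete each sample independently with probability $\varepsilon$. Run VAS-D on the rest with the same target sizes, and call the output $S'_\tau$.

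**Theorem 5.6 (Sensitivity).** *Fix $\gamma$ and the schedule. For small $\varepsilon$, the ratio $|S_\tau\triangle S'_\tau|/n$ converges in probability to a number $\varepsilon_\tau$ with*
$$c\,\varepsilon^{2^{-\tau}}\le\varepsilon_\tau\le C\,\varepsilon^{2^{-\tau}},$$
*where $c,C>0$ depend only on $\gamma$ and the schedule.*

With a fixed reference covariance, the same deletion changes only an $O(\varepsilon)$ fraction of the selection.

## 6 Conclusion

On an isotropic pool, VAS-D settles into a self-similar state that forgets how large the pool was. Its gain in that state is 4, and no other priority rule or schedule improves on it.

These results concern objective (1), not downstream accuracy. The ceiling matters when a small fraction is kept and $N\ll d^2$, whereas the experiments of Wang et al. keep millions of real embeddings. We have not treated anisotropic pools, $n\gg d^2$, or the removal of one sample at a time.

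## Appendix A: Detailed proofs

### A.1 The limit operator

This subsection uses two published results.

**Norm bound** (Bandeira et al., 2024, Lemma 2.1). Let $\Theta_{ij}=\langle x_i,x_j\rangle^2$. With probability tending to one, $\|\Theta-\mathbb E\Theta\|_{\rm op}\le C(1/d+\sqrt n/d+n/d^2)$.

Since $K=\sqrt{p/n}\,\frac d{d-1}(\Theta-\mathbb E\Theta)$, the norm $\|K\|_{\rm op}$ is bounded with probability tending to one.

**Gaussian master theorem** (Yang, 2020, Theorem 2.10). Consider a fixed computation that starts from Gaussian vectors with i.i.d. coordinates. It may apply coordinatewise polynomials, and multiply by independent $n\times n$ matrices with i.i.d. $N(0,1/n)$ entries or by their transposes. Then the joint empirical moments of the computed vectors $h$ converge almost surely to those of variables $Z^h$, defined as follows. Polynomials act directly on the variables, and
$$Z^{Mh}=\hat Z^{Mh}+\sum_{h'}Z^{h'}\,\mathbb E\big[\partial Z^h/\partial\hat Z^{M^\top h'}\big],$$
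where the sum runs over earlier products $M^\top h'$. For each $M$, the $\hat Z^{Mh}$ form a centered Gaussian family with covariances $\mathbb EZ^hZ^{h'}$. The families for different $M$, counting $M^\top$ as different, are independent of each other and of the initial variables.

**Construction.** Let $\mathcal F_0$ be generated by $\ell\sim N(0,1)$, and set $L^2(\mathcal F_{-1})=\{0\}$. Given $\mathcal F_j$, let $W$ map an orthonormal basis of $L^2(\mathcal F_j)\ominus L^2(\mathcal F_{j-1})$ to fresh independent standard Gaussians. Adjoin these to obtain $\mathcal F_{j+1}$.

Then $W$ extends to an isometry of $\mathcal H=L^2(\mathcal F_\infty)$ into itself. Its range is a centered Gaussian space independent of $\ell$, and $WW^*$ is the projection onto that range. Define
$$\mathsf K=W+W^*+\sqrt\gamma\,WW^* .$$
If $h\perp h_1,\dots,h_m$, then $Wh$ is independent of $(\ell,Wh_1,\dots,Wh_m)$. Therefore
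$$f=F(\ell,Wh_1,\dots,Wh_m)\quad\Longrightarrow\quad W^*f\in\operatorname{span}(h_1,\dots,h_m).\tag4$$
For polynomial $F$, integration by parts gives $W^*f=\sum_j\mathbb E[\partial_jF]\,h_j$.

A *program* $P$ is an expression built from $1$ and $\ell$ by linear combinations, products and applications of an operator. It has a value $P(K)\in\mathbb R^n$, with coordinatewise products, and a value $P(\mathsf K)\in\mathcal H$.

List the inputs to the operator in order as $f_0,f_1,\dots$, and put $Z_t=(W+\sqrt\gamma WW^*)f_t$. By induction and integration by parts, $f_t$ is a polynomial in $\ell,Z_0,\dots,Z_{t-1}$, and
$$Z_t=W(Rf)_t,\qquad \mathsf Kf_t=Z_t+(bRf)_t .\tag5$$
Here $b_{ts}=\mathbb E[\partial f_t/\partial Z_s]$ is strictly lower triangular and $R=(I-\sqrt\gamma\,b)^{-1}$. Thus $Z$ is Gaussian with covariance $R\,\mathbb E[ff^\top]R^\top$, and $\mathbb EP(\mathsf K)$ is a polynomial in $\sqrt\gamma$.

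Write $\langle u,u'\rangle_n=u^\top u'/n$, with norm $\|\cdot\|_n$.

**Lemma A.1.** *For every program, $\langle1,P(K)\rangle_n\to\mathbb EP(\mathsf K)$ in probability.*

*Proof.* **Step 1: graph weights.** Let $\Gamma$ be a connected loopless multigraph on $\{1,\dots,\nu\}$ with $m$ edges and cycle rank $\beta=m-\nu+1$. Put
$$w(\Gamma)=n^{\nu-1}\,\mathbb E\prod_{ij\in\Gamma}K_{ij}=(n/p)^{\nu-1-m/2}\,p^{\nu-1}\,\mathbb E\prod_{ij\in\Gamma}\langle\phi_i,\phi_j\rangle .$$
Call $\Gamma$ a *cactus* if each edge lies on exactly one cycle. We claim that $w(\Gamma)\to\gamma^{\nu-1-m/2}$ for a cactus, with $0^0=1$, and that $w(\Gamma)\to0$ otherwise.

In a cactus, $\nu-1-m/2\ge0$. Integrating out a terminal cycle of length $j$ gives the factor $p^{1-j}$, so the last expectation equals $p^{1-\nu}$.

If $\nu-1-m/2<0$, Hölder's inequality gives $w(\Gamma)\to0$, because each moment of $\sqrt nK_{ij}$ is bounded. It therefore suffices to show that the last expectation is $o(p^{1-\nu})$ for a non-cactus.

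Take independent $g_i\sim N(0,I_d/d)$. Their lengths and directions are independent, so up to a factor $1+o(1)$ the expectation equals
$$\mathbb E\prod_{ij\in\Gamma}\big(\langle g_i,g_j\rangle^2-|g_i|^2|g_j|^2/d\big).$$
Each edge carries two copies of $g_i$ at its end $i$. Wick's formula sums over pairings of the copies at each vertex. A pairing that joins the two copies at one end of an edge contributes zero, since the two terms on that edge cancel.

Fix any other pairing. Choosing the first term on every edge produces $L$ closed nonbacktracking walks that together cover each edge twice, and contributes $d^{L-2m}$. Switching one edge to its second term costs $1/d$ and changes the number of index loops by at most one. So the pairing contributes $O(d^{L-2m})$. It is enough to prove $L\le2\beta$, with equality only for a cactus.

Form an auxiliary multigraph on the walks, in which each edge of $\Gamma$ links the two walks, possibly equal, that traverse it. Its components partition the edges of $\Gamma$ into connected subgraphs $\Gamma_j$, with $L_j$ walks and cycle rank $\beta_j$. The mod 2 edge vectors of these walks lie in the cycle space of $\Gamma_j$. They are also the rows of the incidence matrix of a connected graph, so their rank is $L_j-1$. Hence $L_j\le\beta_j+1$.

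Nonbacktracking forces $\Gamma_j$ to have minimum degree at least two, so $\beta_j\ge1$. Edge-disjointness gives $\sum_j\beta_j\le\beta$. Thus $L\le2\beta$. Equality forces the $\Gamma_j$ to be edge-disjoint cycles that span the cycle space. Every cycle of $\Gamma$ is then one of them, and $\Gamma$ is a cactus.

**Step 2: convergence.** The average $\langle1,P(K)\rangle_n$ is a linear combination of sums
$$\frac1n\sum_{\iota:V(\mathcal T)\to[n]}\ \prod_{u}\ell_{\iota(u)}^{\,k_u}\prod_{uu'\in\mathcal T}K_{\iota(u)\iota(u')},$$
where $\mathcal T$ is a finite tree. Group the maps $\iota$ by the vertices they identify. A loopless quotient $\Gamma$ contributes $(1+o(1))w(\Gamma)$ times a product of Gaussian moments to the expectation. Quotients with loops contribute zero. So the expectation converges to $\Lambda_P(\sqrt\gamma)$ for a polynomial $\Lambda_P$.

In the second moment, pairs of maps with disjoint images give the squared mean up to $o(1)$. Overlapping pairs give connected quotients with an extra factor $1/n$. Hence the variance tends to zero.

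**Step 3: identification.** Fix an integer $k\ge1$ and set $\gamma=1/k$. Consider $K'=k^{-1/2}\sum_{j=1}^k(A_jA_j^\top-I)$, where the $A_j$ are independent $n\times n$ matrices with i.i.d. $N(0,1/n)$ entries. This is $\sqrt{p/n}\,(\text{Gram}-I)$ for $n$ independent $N(0,I_p/p)$ vectors, where now $p=kn$.

Step 1 holds for the directions of these vectors. The cactus and Hölder cases are unchanged. In the remaining case, a Wick pairing partitions the edges into $L$ closed trails and contributes $p^{L-m}$. Here $L\le\beta$, with equality only for a cactus, by the same cycle space argument. The lengths are independent of the directions and tend to one in every $L^q$. They therefore leave the limits unchanged and make graphs with loops negligible. So $\langle1,P(K')\rangle_n\to\Lambda_P(\sqrt\gamma)$.

Now apply the master theorem to $P(K')$. Let $u_{j,t}$ be the variable assigned to $A_j^\top f_t$, with Gaussian part $\xi_{j,t}$. Let $\zeta_{j,t}$ be the Gaussian part of $A_j(A_j^\top f_t)$, and put $Z_t=k^{-1/2}\sum_j\zeta_{j,t}$.

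Inductively, $f_t$ is a polynomial in $\ell,Z_0,\dots,Z_{t-1}$. Hence $u_j=\xi_j+\sqrt\gamma\,bu_j$, that is, $u_j=R\xi_j$. It follows that $Z$ has covariance $R\,\mathbb E[ff^\top]R^\top$, and that $K'f_t$ is assigned
$$Z_t+\sqrt k\,((R-I)f)_t=Z_t+(bRf)_t .$$
This is recursion (5). The polynomials $\Lambda_P(\sqrt\gamma)$ and $\mathbb EP(\mathsf K)$ thus agree at every $\gamma=1/k$, and hence for all $\gamma\ge0$. ∎

For random vectors $u\in\mathbb R^n$ and $f\in\mathcal H$, write $u\rightsquigarrow f$ if $\|u-P(K)\|_n\to\|f-P(\mathsf K)\|$ in probability for every program $P$.

**Lemma A.2.** *Suppose $u^j\rightsquigarrow f^j$ for $j\le m$. Then:*

1. *$\langle u^1,u^2\rangle_n\to\mathbb Ef^1f^2$ in probability.*
2. *$Ku^1\rightsquigarrow\mathsf Kf^1$.*
3. *$F(u^1,\dots,u^m)\rightsquigarrow F(f^1,\dots,f^m)$ for every bounded Borel $F$ that is almost surely continuous at $(f^1,\dots,f^m)$.*

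*Proof.* By (5), both $Z_t$ and $Wf_t=(R^{-1}Z)_t$ are values of programs. Program values therefore form an algebra that contains $\ell$ and is closed under $W$. Polynomials are dense in Gaussian $L^2$, so by induction the closure of this algebra contains every $L^2(\mathcal F_j)$. Thus program values are dense in $\mathcal H$.

By Lemma A.1 and the triangle inequality, $u\rightsquigarrow f$ is then equivalent to the following: for each $\eta>0$, some program satisfies $\|f-P(\mathsf K)\|<\eta$, and $\|u-P(K)\|_n<\eta$ with probability tending to one. This gives part 1. Together with the norm bound it gives part 2.

For part 3, first let $F$ be bounded and Lipschitz. By approximation we may assume that the $u^j$ are values of programs. They are then polynomials in $\ell$ and the programs $z_t=Kf_t-(bRf)_t$, with the numerical coefficients from (5).

The empirical moments of $(\ell,z)$ converge to those of the Gaussian vector $(\ell,Z)$. Hence so do the empirical averages of continuous functions of polynomial growth. Approximating $F(f^1,\dots,f^m)$ in $L^2$ by a polynomial in $(\ell,Z)$ supplies the required program.

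A general $F$ lies between two bounded Lipschitz functions whose difference at $(f^1,\dots,f^m)$ is arbitrarily small in $L^2$. ∎

**Selection by rank.** Suppose $1_S\rightsquigarrow\sigma$, and a priority is a continuous function of vectors that have limits. Suppose its limit $\pi$ has no atoms on $\{\sigma=1\}$, and choose $c$ with $\Pr(\sigma=1,\pi>c)=a$. By Lemma A.2, thresholding at $c$ keeps $an+o_{\Pr}(n)$ members of $S$. That set and the set of the top $an+O(1)$ members are nested. So both indicators have limit $\sigma1\{\pi>c\}$.

### A.2 Proof of Lemma 5.1

Suppose $1_{S_s}\rightsquigarrow\sigma_s$ for $s\le t$, with the stated properties. Define $X_s=W\sigma_s/a_s$. These variables are jointly Gaussian and independent of $\ell$. Since the sets are nested,
$$\mathbb EX_sX_{s'}=\frac{\min(a_s,a_{s'})}{a_sa_{s'}}=\min(v_s,v_{s'}).$$
This is the Brownian covariance.

By (4), $W^*\sigma_s$ is a linear combination of $\sigma_0,\dots,\sigma_{s-1}$. In particular, it is *constant on the survivors* $\{\sigma_s=1\}$, and $WW^*\sigma_s=V_s$. On $\{\sigma_t=1\}$ the limiting scores are therefore
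$$\mathsf K\sigma_s=a_sX_s+\sqrt\gamma V_s+\text{constant},\qquad s\le t .$$
Together with $\ell$, the right-hand sides form a nondegenerate Gaussian vector. So the priority has no atoms on $\{\sigma_t=1\}$. Selection by rank gives $1_{S_{t+1}}\rightsquigarrow\sigma_{t+1}$, a function of $(\ell,X_0,\dots,X_t)$, and gives (3) for VAS-D.

By Lemma A.2,
$$G(S_\tau)\to\alpha^{-3/2}\langle\sigma_\tau,\mathsf K\sigma_\tau\rangle=\alpha^{-3/2}\big(2\alpha\,\mathbb E[\sigma_\tau X_\tau]+\sqrt\gamma\|V_\tau\|^2\big),$$
which is (2). Finally, $V_t$ is centered Gaussian, so $\|V_t\|^2=\mathbb E[\sigma_tV_t]\le\|V_t\|J(a_t)$. ∎

### A.3 Proof of Theorem 5.2

Let $T_s$ denote convolution with $N(0,s)$. Put
$$F_t(x)=\Pr(X_t>x,\ \sigma_t=1),\qquad \tilde F_t(x)=\Pr(X_t>x,\ \sigma_{t+1}=1).$$
The increment $X_{t+1}-X_t$ is independent of $(X_t,\sigma_{t+1})$. Hence
$$F_{t+1}=T_{v_{t+1}-v_t}\tilde F_t,\qquad \tilde F_t\le\min(F_t,a_{t+1}).\tag6$$

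Let $\Psi_v(x)=\psi(x/\sqrt v)/v$. It equals $1/v$ for $x\le\sqrt v$ and $H_v(x)$ for $x\ge\sqrt v$. We claim that for $v<v'$,
$$T_{v'-v}\min(\Psi_v,1/v')\le\Psi_{v'}.\tag7$$
To see this, put $Q_s=T_{s-v}\min(\Psi_v,1/v')$ for $v\le s\le v'$. Initially $Q_v\le\Psi_v$. Where $x\le\sqrt s$, we have $Q_s\le1/v'\le1/s=\Psi_s$. Where $x>\sqrt s$, both functions solve $\partial_s=\frac12\partial_x^2$, are continuous up to the boundary, and vanish uniformly as $x\to\infty$. The maximum principle gives (7).

Since $F_0=1-\Phi\le\psi$, equations (6) and (7) give
$$F_t\le\Psi_{v_t}\qquad\text{for all }t.\tag8$$
In particular $\Pr(U>u\mid\sigma_\tau=1)\le\psi(u)$, and so
$$\mathbb E[U\mid\sigma_\tau=1]\le1+\int_1^\infty ue^{(1-u^2)/2}\,du=2 .$$
Substituting this and $\|V_\tau\|\le J(\alpha)$ into (2) proves the theorem. ∎

### A.4 Proofs of Theorem 5.3 and Corollary 5.4

**A lower barrier.** The function $(1-\Phi(x))e^{(x+1)^2/2}$ has a positive infimum. So for a large absolute constant $\kappa$, the function
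$$h_v(x)=\frac1\kappa\int_1^{1+\kappa}H_v(x+z)\,dz$$
satisfies
$$h_1(x)\le\frac{\sqrt e}\kappa\, e^{-(x+1)^2/2}\le1-\Phi(x),\qquad h_v\le\frac1v,\qquad T_sh_v=h_{v+s}.$$

By (3), VAS-D keeps the survivors with $X_t+D_t>c_t/a_t$, where $D_t=\sqrt\gamma V_t/a_t$. The variable $D_t$ is centered Gaussian with variance at most $2\gamma\log(1/\alpha)$. With $\eta=3\sqrt\gamma\log(2\tau/\alpha)$ and $\theta=\alpha^2/\tau$, it follows that $\Pr(|D_t|>\eta)\le\theta$. We claim
$$\tilde F_t(x)\ge\min\big(F_t(x+2\eta),\,a_{t+1}\big)-\theta .\tag9$$
Work on the event $|D_t|\le\eta$. If $c_t/a_t\ge x+\eta$, every kept sample has $X_t>x$. Otherwise, every survivor with $X_t>x+2\eta$ is kept. This proves (9).

We also have $(1-\delta)h_{v_t}\le(1-\delta)a_t\le a_{t+1}$. Induction with (6) and (9) therefore yields
$$F_t(x)\ge(1-\delta)\,h_{v_t}(x+2t\eta)-t\theta .$$
Take $t=\tau$ and use $H_v(x)=H_1(x/\sqrt v)/v$. Since $H_1$ is bounded and Lipschitz,
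$$\Pr(U>u\mid\sigma_\tau=1)\ge\frac{1-\delta}\kappa\int_1^{1+\kappa}H_1\big(u+\sqrt\alpha(z+2\tau\eta)\big)\,dz-\alpha\ \ge\ H_1(u)-C_0r$$
for an absolute $C_0$. The left side is nonincreasing in $u$, so we may replace $H_1$ by $\psi$. With (8),
$$0\le\psi(u)-\Pr(U>u\mid\sigma_\tau=1)\le C_0r\qquad\text{for all }u.\tag{10}$$

**Part 1.** By (3), the event $\{\sigma_\tau=1\}$ is an intersection of half-spaces in the Gaussian variables. A standard Gaussian measure conditioned on a convex set satisfies Gaussian isoperimetry (Bakry and Ledoux, 1996). In particular, a unit linear functional such as $U$ falls $z\ge0$ below its median with conditional probability at most $e^{-z^2/2}$.

If $C_0r<1/2$, that median is at least 1 by (10). The difference in (10) is then at most $e^{-(1-u)^2/2}$ for $u\le1$, and at most $\psi(u)$ for $u\ge1$. Integrating the minimum of these bounds and $C_0r$ gives
$$0\le2-\mathbb E[U\mid\sigma_\tau=1]\le Cr\sqrt{\log(1/r)}.$$
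The second term of (2) lies in $[0,2r]$, which proves part 1.

**Part 2.** On $\{\sigma_\tau=1\}$, the constant value of $W^*\sigma_\tau$ is $\langle\sigma_\tau,W^*\sigma_\tau\rangle/\alpha=\mathbb E[\sigma_\tau X_\tau]$. On this event,
$$\mathsf K\sigma_\tau/\sqrt\alpha=U+\mathbb E[U\mid\sigma_\tau=1]+\sqrt\alpha D_\tau .$$
By Lemma A.2, the conditional law of this variable is the limiting empirical law. As $r\to0$, the conditional tail of $U$ tends to $\psi$ and the middle term tends to 2. The last term exceeds $3r$ in absolute value with conditional probability at most $\alpha$. The limit therefore has density $-\psi'(s-2)$, as stated.

**Part 3.** For $\gamma=0$, VAS-D attains equality in (6). The recursion is monotone in $F_t$, and (2) is monotone in $F_\tau$, so VAS-D is optimal. Inserting a level $a'>a''$ before a level $a''$ cannot lower the tail, because
$$T_{s'}\min\big(T_s\min(F,a'),\,a''\big)\ge T_{s+s'}\min(F,a'').\qquad∎$$

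**Proof of Corollary 5.4.** The geometric schedule has $\delta\le\log(1/\alpha)/\tau$, so $r\to0$.

For an arbitrary rule, put $q=\alpha/a_{\tau-1}$ and $U'=\sqrt{a_{\tau-1}}X_{\tau-1}$. Independence of the last increment gives $\mathbb E[U\mid\sigma_\tau=1]=\sqrt q\,\mathbb E[U'\mid\sigma_\tau=1]$. By (8), $\Pr(U'>u\mid\sigma_\tau=1)\le\min(1,\psi(u)/q)$. Hence
$$G_\infty\le C\sqrt{q\log(e/q)}+2\sqrt{\gamma\alpha}\log(1/\alpha).$$
For the arithmetic schedule, $q\le\tau\alpha/(1-\alpha)\to0$. ∎

### A.5 Proof of Proposition 5.5

We show inductively that $1_{S_j}\rightsquigarrow\sigma_j$, where $\sigma_j$ is a function of $\ell,W\sigma_1,\dots,W\sigma_{j-1}$, and that $E_j:=\langle\sigma_j,\mathsf K\sigma_j\rangle\ge0$. At the start $W^*\sigma_1=0$, so $E_1=0$.

Put $m_j=\sigma_j+\sqrt\gamma W^*\sigma_j$. By (4), both $W^*\sigma_j$ and $m_j$ lie in $\operatorname{span}(\sigma_1,\dots,\sigma_j)$, so they vanish on block $j+1$. The score on that block is therefore $Wm_j$. It is Gaussian and independent of $\ell$, with variance
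$$\|m_j\|^2=j\alpha/k+\sqrt\gamma E_j\ge j\alpha/k .$$
Selection by rank shows that $\Delta=\sigma_{j+1}-\sigma_j$ indicates its top $\alpha$ fraction within the block. Consequently $W^*\Delta=\frac{J(\alpha)}k\,m_j/\|m_j\|$, which is orthogonal to $\Delta$. Thus
$$E_{j+1}-E_j=2\langle\Delta,\mathsf K\sigma_j\rangle+\langle\Delta,\mathsf K\Delta\rangle=\frac{2J(\alpha)}k\|m_j\|+\sqrt\gamma\,\frac{J(\alpha)^2}{k^2}.$$
Sum over $j<k$, use $\sum_{j<k}\sqrt j\ge\frac23(k-1)^{3/2}$, and divide by $\alpha^{3/2}$. ∎

The same calculation gives the baseline mentioned after Theorem 5.2. Take a pool of size $2n$ with two blocks, use all of the first as the reference, and select from the second. The selected set has limiting gain
$$\frac{\sqrt{2\gamma}\,(J(\alpha)/2)^2}{(\alpha/2)^{3/2}}=\sqrt\gamma\,\frac{J(\alpha)^2}{\alpha^{3/2}}.$$

### A.6 Proof of Theorem 5.6

Start the second run from $\sigma_0'=1\{\Phi(\ell)>\varepsilon\}$. The argument of A.2 applies to both runs in the same space $\mathcal H$. It gives
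$$\sigma_{t+1}=\sigma_t1\{Z_t>c_t\},\qquad\sigma'_{t+1}=\sigma'_t1\{Z'_t>c'_t\},$$
where $Z_t=(W+\sqrt\gamma WW^*)\sigma_t$ and likewise for $Z_t'$. It also gives $|S_t\triangle S_t'|/n\to\varepsilon_t:=\Pr(\sigma_t\ne\sigma_t')$, with $\varepsilon_0=\varepsilon$.

Assume $\varepsilon_s\asymp\varepsilon^{2^{-s}}$ for $s\le t$. We show $\varepsilon_{t+1}\asymp\sqrt{\varepsilon_t}$. Note that $\|Z_t-Z_t'\|\le(1+\sqrt\gamma)\sqrt{\varepsilon_t}$.

**Upper bound.** Write $Z_t'-Z_t=\lambda Z_t+\mu\xi$, where $\xi$ is standard normal and independent of $Z_t$, and $|\lambda|,|\mu|\le C\sqrt{\varepsilon_t}$. If $Z_t$ and $Z_t'$ lie on opposite sides of $c_t$, then for small $\varepsilon$,
$$|Z_t-c_t|\le2(|\lambda c_t|+|\mu\xi|).$$
This has probability $O(\sqrt{\varepsilon_t})$. So $\hat\sigma=\sigma_t'1\{Z'_t>c_t\}$ differs from $\sigma_{t+1}$ with probability $O(\sqrt{\varepsilon_t})$. The indicators $\hat\sigma$ and $\sigma'_{t+1}$ are nested, and $\mathbb E\sigma'_{t+1}=\mathbb E\sigma_{t+1}$. Hence $\varepsilon_{t+1}\le2\Pr(\hat\sigma\ne\sigma_{t+1})=O(\sqrt{\varepsilon_t})$.

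**Lower bound.** Let $\mathcal L_0=\operatorname{span}(\sigma_s,\sigma_s':s<t)$ and $\mathcal L_1=\mathcal L_0+\mathbb R\sigma_t$. The event $B=\bigcup_{s<t}\{\sigma_s\ne\sigma_s'\}$ has probability $o(\varepsilon_t)$.

The vector $(\sigma_0,\dots,\sigma_t)$ partitions the space into $t+1$ cells of fixed positive probability. Outside $B$, every element of $\mathcal L_1$ is constant on each cell. On each cell minus $B$, the indicator $\sigma'_t$ differs from $\sigma_t$ on less than half of the mass. Therefore $\rho=\operatorname{dist}(\sigma_t',\mathcal L_1)$ satisfies
$$\tfrac12\big(\varepsilon_t-\Pr(B)\big)\le\rho^2\le\varepsilon_t .$$
Also $\operatorname{dist}(\sigma_t,\mathcal L_0)\ge c$. For $t=0$ this distance is 1. For $t\ge1$, elements of $\mathcal L_0$ are constant on $\{\sigma_{t-1}=1\}\setminus B$, where $\sigma_t$ takes both values with probability bounded below.

Let $M$ be the projection of $Z_t'$ onto $W\mathcal L_1$, and condition on $\ell$ and $W\mathcal L_1$. This determines $\sigma_t'$ and $\sigma_{t+1}$. Since $W^*\sigma'_t\in\mathcal L_0$, the conditional law of $Z_t'$ is $N(M,\rho^2)$. Consequently
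$$\varepsilon_{t+1}\ge\Phi(-1)\,\Pr\big(\sigma'_t=1,\ |M-c_t'|\le\rho\big).\tag{11}$$

Now condition only on $\ell$ and $W\mathcal L_0$, which still determines $\sigma_t'$. Because $Z_t\in W\mathcal L_1$, we have $\|M-Z_t\|\le C\sqrt{\varepsilon_t}$. So $M$ is conditionally Gaussian with standard deviation $\operatorname{dist}(\sigma_t,\mathcal L_0)+O(\sqrt{\varepsilon_t})$, which lies between two positive constants. Its conditional mean $M_0$ is bounded in $L^2$, so $\Pr(\sigma_t'=1,\ |M_0|\le C)\ge a_t/2$ for a suitable $C$.

Finally, $c'_t$ is bounded. Indeed, $Z'_t$ is bounded in $L^2$, exceeds $c'_t$ with probability at least $a_{t+1}$, and falls below it with probability at least $a_t-a_{t+1}-\varepsilon$. The probability in (11) is therefore at least $c\rho\ge c'\sqrt{\varepsilon_t}$. This completes the induction. ∎
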